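\documentclass{article}

\usepackage{a4wide,amsfonts,amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{coroll}{Corollary}

\newcommand{\proba}{\mathrm{Pr}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{2-Xor satisfiability: a short proof through the size of the core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Panafieu, Gardy, Gittenberger and Kuba determined the probability that a conjunction of $m$ random 2-Xor clauses on $n$ variables is satisfiable. They gave an exact formula, its asymptotics when $m/n$ stays in a closed subinterval of $]0,1/2[$, and its asymptotics when $m=\frac n2(1+\mu n^{-1/3})$ with $\mu$ bounded. We give a short, self-contained proof of this theorem. Given the kernel of the underlying multigraph and the size of its core, the probability of satisfiability is an explicit product. This product and a first moment bound replace the analytic estimates, uniform in the excess, that are usually needed in the critical window. What remains is one Cauchy integral over a circle. We also rederive the exact probability of a given Boolean function.

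\bigskip
{\bf Keywords: 2-Xor expressions, satisfiability, random multigraphs, core and kernel, critical window.}
\end{abstract}

\section{Introduction}

Few random constraint satisfaction problems have a probability of satisfiability that is known precisely inside the phase transition. One of them is 2-Xor-Sat. With $n$ variables and $m$ clauses, the transition occurs at $m/n=1/2$. Below this ratio the probability has a positive limit (Kolchin \cite{Kolchin}, Creignou and Daud\'e \cite{CD}). For $m=n/2+O(n^{2/3})$ it has order $n^{-1/12}$, as shown by Daud\'e and Ravelomanana \cite{DR} and by Pittel and Yeum \cite{PY}. For independent uniform clauses, de Panafieu, Gardy, Gittenberger and Kuba \cite[Theorem~4]{PGGK} give an exact formula together with its asymptotics in both ranges. This is the result proved here, as Theorem~\ref{th:sat}.

The exact formula is easy, and the difficulty lies in the critical window. There the answer is an infinite series, indexed by the excess $r$ of the multigraph of the expression. One has to find the limit of each term, and then to show that large values of $r$ contribute little \emph{compared with $n^{-1/12}$}.

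In \cite{PGGK} the asymptotics are taken from de Panafieu and Ravelomanana \cite[Theorems~8--10]{PR}, who build on the analysis of Janson, Knuth, \L uczak and Pittel \cite{JKLP}. The usual way to sum over $r$ in that method is to bound the generating function of each excess by inequalities of Wright's type \cite{Wright3}, and to estimate a contour integral uniformly in $r$. Wright's inequalities are used in both \cite{DR} and \cite{PY}. Pittel and Yeum also use a correlation inequality and the tightness of the excess \cite{LPW} to truncate the series, then bound the growth of the truncated coefficients, and finally transfer the result from $G(n,p)$.

We condition instead on the kernel of the multigraph and on the number $\ell$ of edges of its core. The conditional probability of satisfiability is an explicit product (Proposition~\ref{prop:product}), which is at most $2^{-r}(r/\ell)^{1/4}$ for $r\ge1$. A first moment bound shows that, when $r\ge 1$, the core rarely has much fewer than $n^{1/3}$ edges. Hence the term of index $r$ is $O(r^{1/4}2^{-r}n^{-1/12})$, uniformly in $r$ and $n$. From then on the kernel is fixed, and no error terms are needed. The proof uses no inequality of Wright's type, no growth estimate for the number of kernels or for Airy-type functions, no correlation inequality and no limit theorem on random graphs.

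The other ingredients are classical. The rank argument of Proposition~\ref{prop:rank} is essentially \cite[Lemma~2.1.1]{PY}. The kernel decomposition is due to Wright \cite{Wright1}, and to \cite{JKLP} for multigraphs; its use with a weight on components follows \cite{PR}. The first moment count is the standard one for subgraphs with two cycles \cite[Chapter~5]{JLR}. The limit for a fixed kernel is a case of \cite[Lemma~3]{JKLP}. We prove all of these. We take for granted only the basic calculus of labelled structures and trees, Stirling's formula and Hankel's integral for $1/\Gamma$ (see \cite{FS}).

Section~\ref{sec:model} translates expressions into multigraphs and derives the product formula. Section~\ref{sec:proba} contains two estimates, then the proof of the theorem, and short proofs of its companions \cite[Theorems~5 and~6]{PGGK}. Section~\ref{sec:discussion} comments on the scope of the argument.

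\section{Expressions and their Multigraphs}\label{sec:model}

\subsection{2-Xor Expressions as Linear Systems}

A \emph{random expression} is a conjunction of $m$ clauses $l\oplus l'$, whose $2m$ literals are independent and uniform in $\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$. We write $\Sat$ for the event that it is satisfiable.

Over $\mathbb F_2$ a clause is an equation $x_i+x_j=b$, where $i$ and $j$ are uniform in $\{1,\dots,n\}$, the bit $b$ is uniform, and all three are independent. The $m$ pairs $(i,j)$ are the edges of a random multigraph $G$ on $\{1,\dots,n\}$. Let $c(G)$ be its number of connected components.

\begin{proposition}\label{prop:rank}
The satisfying assignments, if there are any, form a coset of the space of vectors that are constant on each component of $G$. Moreover
\[
\proba(\Sat\mid G)=2^{-(m-n+c(G))}.
\]
\end{proposition}

\begin{proof}
The left-hand sides of the equations define a linear map $\mathbb F_2^n\to\mathbb F_2^m$. It vanishes exactly on the vectors that are constant on components, so its rank is $n-c(G)$. The right-hand side is uniform in $\mathbb F_2^m$.
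\end{proof}

\subsection{Counting Multigraphs}

We regard a multigraph with $m$ edges as a sequence of $m$ ordered pairs of labelled vertices. Its edges are thus numbered and oriented, and we count it with weight $1/(2^mm!)$. This is equivalent to using the compensation factors of \cite{JKLP,PGGK}. All multigraphs, and the connected ones, have generating functions
\[
M(z,v)=\sum_{m,n\ge0}\frac{n^{2m}}{2^mm!}\,z^m\frac{v^n}{n!},
\qquad
C(z,v)=\log M(z,v)=\sum_{r\ge-1}z^rC_r(zv),
\]
where $C_r$ counts connected multigraphs with $r$ more edges than vertices. By the exponential formula, $M^\sigma=e^{\sigma C}$ gives an additional weight $\sigma$ to each component. Rooted and unrooted trees have generating functions $T$ and $U$, with
\[
T(v)=ve^{T(v)},\qquad U(v)=T(v)-T(v)^2/2.
\]
A cubic multigraph on $2h$ vertices is a sequence of $3h$ pairs in which every vertex occurs three times, and there are $(6h)!/6^{2h}$ of them. Hence the generating function of cubic multigraphs with weight $\sigma$ per component is
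\begin{equation}\label{eq:er}
\sum_{r\ge0}e_r^{(\sigma)}v^{2r}
:=\Bigg(\sum_{h\ge0}\frac{(6h)!}{2^{5h}3^{2h}(3h)!}\,\frac{v^{2h}}{(2h)!}\Bigg)^{\sigma}.
\end{equation}

\subsection{Cores and Kernels}

The \emph{core} of $G$ is obtained by repeatedly deleting vertices of degree at most one, a loop counting twice in the degree. Let $\ell(G)$ be the number of edges of the core, and $u(G)$ the number of its components that are cycles. Delete these cycles, and replace each maximal path whose inner vertices have degree two by a single edge. The result, up to isomorphism of undirected multigraphs, is the \emph{kernel} $K(G)$. It may be empty.

If a kernel has $p$ vertices and $q$ edges, its \emph{excess} is $r=q-p$. All its degrees are at least three, so
\begin{equation}\label{eq:pq}
p\le 2r,\qquad q\le 3r,
\end{equation}
with equality exactly for cubic kernels. There are therefore finitely many kernels of each excess, and only the empty one, which counts as cubic, has excess $0$. Write $r(G)$ for the excess of $K(G)$. The components of $G$ other than trees have in total $r(G)$ more edges than vertices. So $G$ has $n-m+r(G)$ tree components, and Proposition~\ref{prop:rank} becomes
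\begin{equation}\label{eq:satG}
\proba(\Sat\mid G)=2^{-r(G)-c(K(G))-u(G)}.
\end{equation}

In the next two statements $K$ is a kernel with $p$ vertices, $q$ edges and excess $r$. We denote by $w(K)$ the total weight of the multigraphs on $\{1,\dots,p\}$ isomorphic to $K$, divided by $p!$. The notation $\E[X;\mathcal A]$ stands for $\E[X\mathbf 1_{\mathcal A}]$.

\begin{proposition}\label{prop:kernel}
If $n-m+r\ge0$ and $\sigma>0$, then
\begin{equation}\label{eq:kernel}
\E\big[\sigma^{u(G)};\,K(G)=K\big]
=\frac{2^mm!\,n!}{n^{2m}}\;w(K)\;[v^n]\,\frac{U^{n-m+r}}{(n-m+r)!}\;T^p\,(1-T)^{-q-\sigma/2}.
\end{equation}
Adding the condition $\ell(G)=q+j$ on the left amounts to keeping only the term in $T^j$ of the binomial series $(1-T)^{-q-\sigma/2}$ on the right.
\end{proposition}

\begin{proof}
First consider cores with kernel $K$ and no cycle components, and let $t$ mark their vertices. Such a core, with a numbering and an orientation of its $q$ paths, carries the same information as a multigraph isomorphic to $K$, a sequence of new vertices along each of its edges, and a numbering and an orientation of the $\ell$ resulting edges. (A loop has two ends, hence two orientations.) Dividing both counts by $2^qq!\,2^\ell\ell!$ gives the generating function $w(K)t^p(1-t)^{-q}$.

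A set of cycles, each with weight $\sigma$, contributes the factor $\exp(\sigma\sum_{h\ge1}t^h/(2h))=(1-t)^{-\sigma/2}$. In $(1-t)^{-q-\sigma/2}$, the exponent of $t$ is the number of core vertices of degree two, which is $\ell-q$.

To recover $G$, replace each core vertex by a rooted tree, which substitutes $T$ for $t$, and add a set of $n-m+r$ unrooted trees. If the result has $n$ vertices, then it has $m$ edges. Finally divide by the total weight $n^{2m}/(2^mm!)$.
\end{proof}

Once the size of the core is fixed, $\sigma$ appears in \eqref{eq:kernel} only through one binomial coefficient. The trees then cancel from the conditional probability.

\begin{proposition}\label{prop:product}
Whenever the condition has positive probability,
\[
\proba\big(\Sat\mid K(G)=K,\ \ell(G)=\ell\big)=2^{-r-c(K)}\prod_{h=q}^{\ell-1}\frac{4h+1}{4h+2}.
\]
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:kernel} with $\sigma=1/2$ and with $\sigma=1$, and divide. The conditional expectation of $2^{-u(G)}$ is
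\[
\frac{[t^{\ell-q}](1-t)^{-q-1/4}}{[t^{\ell-q}](1-t)^{-q-1/2}}
=\prod_{h=q}^{\ell-1}\frac{h+1/4}{h+1/2}.
\]
Now use \eqref{eq:satG}.
\end{proof}

\section{Probabilities of Satisfiability and of Functions}\label{sec:proba}

From now on $\lambda$ and $\mu$ are defined by
\[
\lambda=\frac{2m}{n}=1+\mu n^{-1/3}.
\]

\subsection{Two Estimates for Multigraphs}

\subsubsection{A Bound for Every Excess}

\begin{lemma}\label{lem:tail}
Let $\beta\ge0$. For all $n$ and $m$ with $\mu\le\beta$, and all $r\ge1$,
\[
\proba\big(\Sat,\ r(G)=r\big)\le e^{\beta}\,r^{1/4}\,2^{-r}\,n^{-1/12}.
\]
\end{lemma}

\begin{proof}
Bernoulli's inequality gives $\big(\frac{4h+2}{4h+1}\big)^4\ge\frac{4h+5}{4h+1}$. By telescoping and \eqref{eq:pq}, the product in Proposition~\ref{prop:product} is at most
\[
\Big(\frac{4q+1}{4\ell+1}\Big)^{1/4}\le\sqrt2\,\Big(\frac r\ell\Big)^{1/4}.
\]
Set $Z=(n^{1/3}/\ell(G))^{1/4}$ if $r(G)\ge1$, and $Z=0$ otherwise. A nonempty kernel has at least one component, so
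\[
\proba\big(\Sat,\ r(G)=r\big)\le r^{1/4}\,2^{-r}\,n^{-1/12}\;\E[Z]/\sqrt2 .
\]
It remains to show that $\E[Z]\le\sqrt2\,e^\beta$.

If $r(G)\ge1$, some component of the core has more edges than vertices. It contains two cycles that share a path, share a single vertex, or are joined by a path. In each case this subgraph consists of a path on some number $h\ge1$ of vertices and two more edges, one from each end of the path to a vertex of the path. Here $h+1\le\ell(G)$.

There are at most $n^hh^2$ choices for the path and the two attachment points, and at most $m^{h+1}$ choices for the distinct numbers of the $h+1$ edges. These edges are independent, and each has the required ends with probability at most $2/n^2$. For real $0<L\le n^{1/3}$ it follows that
\[
\proba\big(r(G)\ge1,\ \ell(G)\le L\big)\le\sum_{1\le h\le L-1}\frac{h^2\lambda^{h+1}}{n}\le e^\beta\,\frac{L^3}{n}.
\]
Taking $L=n^{1/3}x^{-4}$ gives $\proba(Z\ge x)\le e^\beta x^{-12}$ for $x\ge1$. Hence $\E[Z]\le1+e^\beta/11\le\sqrt2\,e^\beta$.
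\end{proof}

\subsubsection{Asymptotics for a Fixed Kernel}

For $0<m<n$ and $F$ analytic in the unit disc, set
\[
\Lambda(F)=\frac{2^mm!\,n!}{n^{2m}(n-m)!}\,[v^n]\,U^{n-m}F(T).
\]
As in \cite{JKLP}, let
\begin{equation}\label{eq:A}
A(y,\mu)=\frac{e^{-\mu^3/6}}{3^{(y+1)/3}}\sum_{h\ge0}\frac{(3^{2/3}\mu/2)^h}{h!\;\Gamma\big(\frac{y+1-2h}3\big)}.
\end{equation}
The following limits are known: the first is a case of \cite[Theorem~VIII.8]{FS}, and the second follows from \cite[Lemma~3]{JKLP}. Since we need no error terms, one inequality on a circle proves both.

\begin{lemma}\label{lem:limit}
Fix a real $y\ge0$ and a polynomial $Q$, put $F(t)=Q(t)(1-t)^{-y}$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] If $\lambda\to\lambda_0\in\,]0,1[$, then $\Lambda(F)\to(1-\lambda_0)^{1/2}F(\lambda_0)$.
\item[(ii)] If $\mu\to\mu_0\in\mathbb R$, then $n^{1/6-y/3}\Lambda(F)\to\sqrt{2\pi}\,Q(1)\,A(y,\mu_0)$.
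\end{enumerate}
Moreover, $A(y,\cdot)$ is an entire function.
\end{lemma}

\begin{proof}
Let $H(t)=t^{-m}(1-t/2)^{n-m}e^{nt}$, so that
\begin{equation}\label{eq:logder}
\frac{H'(t)}{H(t)}=n\,\frac{(1-t)(t-\lambda)}{t(2-t)}.
\end{equation}
The substitution $v=te^{-t}$ in Cauchy's formula gives, for any $0<\rho<1$,
\[
[v^n]\,U^{n-m}F(T)=\frac1{2\pi}\int_{-\pi}^{\pi}(1-t)F(t)H(t)\,d\theta,\qquad t=\rho e^{i\theta}.
\]
Since $H(\lambda)=(\frac n{2m})^m(\frac{n-m}n)^{n-m}e^{2m}$, Stirling's formula gives
$\frac{2^mm!\,n!}{n^{2m}(n-m)!}H(\lambda)\sim\sqrt{2\pi mn/(n-m)}$. Therefore
\begin{equation}\label{eq:circle}
\Lambda(F)=(1+o(1))\sqrt{\frac{n\lambda}{2\pi(2-\lambda)}}\;\int_{-\pi}^{\pi}(1-t)F(t)\,\frac{H(t)}{H(\lambda)}\,d\theta.
\end{equation}
We shall take $\rho\le\lambda$, so that $2(n-m)\le n(2-\rho)$. From $|2-t|^2=(2-\rho)^2+4\rho(1-\cos\theta)$, $1+x\le e^x$ and $1-\cos\theta\ge2\theta^2/\pi^2$, we get on the whole circle
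\begin{equation}\label{eq:gauss}
\frac{|H(t)|}{H(\rho)}
\le\exp\bigg(-\rho(1-\cos\theta)\Big(n-\frac{2(n-m)}{(2-\rho)^2}\Big)\bigg)
\le\exp\Big(-\frac{n\rho(1-\rho)\theta^2}{\pi^2}\Big).
\end{equation}

(i) Take $\rho=\lambda$ and $\theta=\tau/\sqrt n$. For fixed $\tau$ we have $\sqrt n\,(t-\lambda)\to i\lambda_0\tau$, and integrating \eqref{eq:logder} from $\lambda$ to $t$ gives
\[
\frac{H(t)}{H(\lambda)}\to\exp\Big(-\frac{\lambda_0(1-\lambda_0)}{2-\lambda_0}\,\frac{\tau^2}2\Big).
\]
The function $F$ is uniformly bounded on the circles, so \eqref{eq:gauss} allows dominated convergence in \eqref{eq:circle}. Evaluating the Gaussian integral gives the claim.

(ii) Put $\eps=n^{-1/3}$ and $a=1+|\mu_0|$. Take $\rho=1-a\eps$, which lies in $[1/2,\lambda]$ for large $n$, and $\theta=-\eps\tau$. Write $t=1-\eps s_n$. Then $1\le|s_n|\le a+|\tau|$, and $s_n\to s:=a+i\tau$ for fixed $\tau$. Integrating \eqref{eq:logder} now gives
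\[
\frac{H(t)}{H(\lambda)}
=\exp\int_{-\mu}^{s_n}\frac{\zeta(\zeta+\mu)}{1-\eps^2\zeta^2}\,d\zeta
\;\to\;\exp\Big(\frac{s^3}3+\frac{\mu_0s^2}2-\frac{\mu_0^3}6\Big).
\]
The case $\tau=0$ shows that $H(\rho)/H(\lambda)$ is bounded. By \eqref{eq:gauss}, the function $Q(t)s_n^{1-y}H(t)/H(\lambda)$ is then dominated by a constant multiple of $(a+|\tau|)e^{-\tau^2/(2\pi^2)}$. As $\sqrt n\,\eps^{2-y}=n^{y/3-1/6}$, Equation~\eqref{eq:circle} yields
\[
n^{1/6-y/3}\Lambda(F)\to\sqrt{2\pi}\,Q(1)\cdot\frac{e^{-\mu_0^3/6}}{2\pi i}\int_{a-i\infty}^{a+i\infty}s^{1-y}e^{s^3/3+\mu_0s^2/2}\,ds .
\]

We identify the last factor with $A(y,\mu_0)$. For $s=\xi+i\eta$ with $a\le\xi\le|\eta|/\sqrt3$, the real part of $s^3/3+\mu_0s^2/2$ is at most $-(\frac89a-\frac12|\mu_0|)\eta^2\le-\frac89\eta^2$. So the two ends of the line can be turned onto the rays $\arg s=\pm\pi/3$. On these rays $|e^{s^3/3}|=e^{-|s|^3/3}$, which allows us to expand $e^{\mu_0s^2/2}$ and integrate term by term. The substitution $\omega=s^3/3$ turns the contour into Hankel's, and
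\[
\frac1{2\pi i}\int s^{1-y+2h}e^{s^3/3}\,ds
=\frac1{2\pi i}\int(3\omega)^{-(y+1-2h)/3}e^\omega\,d\omega
=\frac{3^{-(y+1-2h)/3}}{\Gamma\big(\frac{y+1-2h}3\big)}.
\]
Summing over $h$ gives \eqref{eq:A}. In particular the power series in \eqref{eq:A} converges at every real point, so $A(y,\cdot)$ is entire.
\end{proof}

\subsection{Probability of Satisfiability}

\begin{theorem}[{\cite[Theorem~4]{PGGK}}]\label{th:sat}
For all $n\ge1$ and $m\ge0$,
\[
\proba(\Sat)=\frac{[z^mv^n]\sqrt{M(4z,2v)}}{[z^mv^n]\,M(8z,v)}.
\]
As $n\to\infty$, uniformly for $m/n$ in a closed subinterval of $]0,1/2[$,
\[
\proba(\Sat)\sim\Big(1-\frac{2m}n\Big)^{1/4}.
\]
As $n\to\infty$ with $m=\frac n2(1+\mu n^{-1/3})$, uniformly for $\mu$ in a bounded set,
\[
\proba(\Sat)\sim n^{-1/12}\,\Phi(\mu),
\qquad
\Phi(\mu)=\sqrt{2\pi}\sum_{r\ge0}\frac{e_r^{(1/2)}}{2^r}\,A(3r+1/4,\mu),
\]
with the notation \eqref{eq:er} and \eqref{eq:A}. The function $\Phi$ is continuous and positive on $\mathbb R$.
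\end{theorem}

\begin{proof}
\emph{Exact formula.} By Proposition~\ref{prop:rank},
\[
\proba(\Sat)=2^{n-m}\,\E\big[2^{-c(G)}\big]=\frac{4^m2^n\,[z^mv^n]\sqrt{M(z,v)}}{8^m\,[z^mv^n]\,M(z,v)}.
\]

\emph{Below the threshold.} By compactness we may assume that $\lambda\to\lambda_0\in\,]0,1[$. Equation~\eqref{eq:kernel} for the empty kernel and Lemma~\ref{lem:limit}(i) give
\[
\E\big[\sigma^{u(G)};\,r(G)=0\big]=\Lambda\big((1-t)^{-\sigma/2}\big)\to(1-\lambda_0)^{(1-\sigma)/2}.
\]
For $\sigma=1$ this says that $\proba(r(G)=0)\to1$. For $\sigma=1/2$ it says, by \eqref{eq:satG}, that $\proba(\Sat,\,r(G)=0)\to(1-\lambda_0)^{1/4}$. Together these prove the claim.

\emph{Critical window.} Assume first that $\mu\to\mu_0$. Fix a kernel $K$ with $p$ vertices, $q$ edges and excess $r$, and let $Q(t)=t^p(t-t^2/2)^r$. By \eqref{eq:satG}, \eqref{eq:kernel} and Lemma~\ref{lem:limit}(ii),
\begin{align*}
\proba\big(\Sat,\ K(G)=K\big)
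&=2^{-r-c(K)}\,w(K)\,\frac{(n-m)!}{(n-m+r)!}\;\Lambda\big(Q(t)(1-t)^{-q-1/4}\big)\\
&=2^{-r-c(K)}\,w(K)\;n^{q/3-r-1/12}\Big(\sqrt{2\pi}\,A(q+1/4,\mu_0)+o(1)\Big),
\end{align*}
because the ratio of factorials is equivalent to $(2/n)^r$ and $Q(1)=2^{-r}$. Sum this over the finitely many kernels of excess $r$. Those that are not cubic have $q<3r$ and contribute $o(n^{-1/12})$. The cubic ones have $q=3r$, and by \eqref{eq:er} their weights $2^{-c(K)}w(K)$ add up to $e_r^{(1/2)}$. Thus
\[
n^{1/12}\,\proba\big(\Sat,\ r(G)=r\big)\to\Phi_r(\mu_0):=\sqrt{2\pi}\,2^{-r}e_r^{(1/2)}A(3r+1/4,\mu_0).
\]
By Lemma~\ref{lem:tail} and dominated convergence we may sum over $r$, and obtain
\begin{equation}\label{eq:limit}
n^{1/12}\,\proba(\Sat)\to\Phi(\mu_0).
\end{equation}

Every real $\mu_0$ arises in this way, by taking $m=\lfloor\frac n2(1+\mu_0n^{-1/3})\rfloor$. So each $\Phi_r$ is nonnegative, and Lemma~\ref{lem:tail} gives $\Phi_r\le e^\beta r^{1/4}2^{-r}$ on $]-\infty,\beta[$ for $r\ge1$ and $\beta\ge0$. Hence $\Phi$ is continuous. It is also nonincreasing, since adding clauses cannot make an expression satisfiable. If $\Phi$ had a zero, the entire function $A(1/4,\cdot)$ would therefore vanish on a half-line, and so everywhere. But $A(1/4,0)=3^{-5/12}/\Gamma(5/12)\neq0$. Thus $\Phi>0$.

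Finally, any bounded sequence of values of $\mu$ has a convergent subsequence. Along it, $n^{1/12}\proba(\Sat)/\Phi(\mu)\to1$ by \eqref{eq:limit}, continuity and positivity. This proves the uniform equivalence.
\end{proof}

\begin{coroll}[{\cite[Theorem~5]{PGGK}}]
Take an assignment that is fixed, or random and independent of the expression. Conditionally on $\Sat$, it satisfies the expression with probability
\[
\frac{2^{-m}}{\proba(\Sat)}=\frac{[z^mv^n]\,M(4z,2v)}{2^n\,[z^mv^n]\sqrt{M(4z,2v)}}.
\]
In the two ranges of Theorem~\ref{th:sat}, this is equivalent to $2^{-m}(1-2m/n)^{-1/4}$ and to $2^{-m}n^{1/12}/\Phi(\mu)$ respectively.\footnote{In the arXiv version of \cite{PGGK}, the last expression is printed without the factor $\sqrt{2\pi}$ and with $e_r^{(2)}$ in place of $e_r^{(1/2)}$.}
\end{coroll}

\begin{proof}
A given assignment satisfies each clause independently with probability $1/2$. Now apply Theorem~\ref{th:sat}.
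\end{proof}

\subsection{Probability of a Given Function}

Let $f\ne\textsc{False}$ be a function of $x_1,\dots,x_n$ that is computed by some 2-Xor expression. By Proposition~\ref{prop:rank}, the assignments where $f$ is true form a coset of the space of vectors that are constant on the parts of a partition of $\{1,\dots,n\}$. The coset determines this partition, whose parts are the \emph{blocks} of $f$.

\begin{theorem}[{\cite[Theorem~6]{PGGK}}]
If such a function $f$ has blocks $B_1,\dots,B_d$, then the random expression computes $f$ with probability
\[
\frac{m!}{n^{2m}}\sum_{\substack{r_1,\dots,r_d\ge-1\\ r_1+\dots+r_d=m-n}}\ \prod_{j=1}^d|B_j|!\,[v^{|B_j|}]\,C_{r_j}(v).
\]
For $d=1$ this equals $\frac{m!\,n!}{n^{2m}}[v^n]C_{m-n}(v)=[z^mv^n]C(4z,v)\big/[z^mv^n]M(8z,v)$.
\end{theorem}

\begin{proof}
Fix an assignment $x^*$ where $f$ is true. By Proposition~\ref{prop:rank}, the expression computes $f$ if and only if the components of $G$ have vertex sets $B_1,\dots,B_d$ and $x^*$ satisfies every clause. The displayed sum is the total weight of the multigraphs with these components, so the first event has probability $2^mm!/n^{2m}$ times that sum. Given $G$, the second event has probability $2^{-m}$.
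\end{proof}

\section{Discussion}\label{sec:discussion}

The proof accounts for the exponent $1/12$ as the product of $1/4$ and $1/3$. For a fixed kernel, the isolated cycles of a core with $\ell$ edges are all consistent with probability of order $\ell^{-1/4}$, and the critical scale of $\ell$ is $n^{1/3}$.

The product in Proposition~\ref{prop:product} is of the kind familiar from P\'olya urns and the Ewens sampling formula. Related limit laws appear in the work of Janson \cite{Janson} on cycle lengths, and of Addario-Berry, Broutin and Goldschmidt \cite{ABG} on the paths of the core. Our contribution is its use in Lemma~\ref{lem:tail}, which separates the summation over the excess from all asymptotic analysis. For random 2-Sat, Ravelomanana \cite{Rav} has recently controlled the sum over the excess by a different probabilistic argument, based on concentration estimates for the pure literal core.

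Like the theorem of \cite{PGGK}, our result in the window requires $\mu$ to be bounded. We obtain no rate of convergence, and we do not recover the wider range $|\mu|=o(n^{1/12})$ that Pittel and Yeum treat for simple graphs. We have not revisited the asymptotics for particular families of functions in \cite[Section~4]{PGGK}.

\end{document}
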